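# Input-to-State Stable Economic MPC With Arbitrarily Varying Horizons and Unknown Costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies economic model predictive control (EMPC) of constrained nonlinear systems with additive disturbances, a learned cost and a changing horizon. The available robust stability theorem requires non-decreasing horizons, and its bound depends on the horizon. We first show that no choice of the right-hand side of its contraction constraint gives stability for all horizon sequences. The constraint is then moved to a prefix of the prediction, whose length and level are updated from the measured disturbance. For Lipschitz dynamics with a local control Lyapunov function and a sufficiently small disturbance bound, the modified scheme is recursively feasible and input-to-state stable (ISS) for every horizon sequence, learned cost and feasible solver output. The estimate is independent of the horizons, and on any closed range of disturbances below an explicit threshold its gain is that of the local control law. Moreover, for small disturbances, a suitable Lyapunov function recovers any estimate of scalar comparison type that some causal controller achieves. Finally, under exponential decay and Lipschitz cost conditions, a variant with additional state constraints is shown to have a transient performance bound with a sharp Hölder exponent in the disturbance.

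**Keywords:** nonlinear systems, economic predictive control, varying horizon, input-to-state stability

## 1 INTRODUCTION

EMPC optimizes an operating cost that need not be positive definite, so its stability has to be secured separately. The usual tools are dissipativity (Angeli et al., 2012; Grüne and Stieler, 2014), a Lyapunov constraint on the first move (Heidarinejad et al., 2012), and a contraction constraint on an auxiliary cost (He et al., 2015, 2016). The last two do not depend on the economic cost and therefore suit costs that are learned online.

Bounded disturbances can be handled by Lipschitz constraint tightening (Limón et al., 2002). For a fixed horizon, Didier et al. (2024) obtain robust stability for arbitrary proposed inputs through a decrease constraint. Polver et al. (2025) prove practical ISS of a regulating MPC without terminal constraints, in which the optimizer selects the horizon. Perez et al. (2026) remove the terminal ingredients for undisturbed systems and a fixed horizon.

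Changing the horizon adapts the computational load, but a common Lyapunov function is then lacking (Jahn and Pannek, 2011). Mümken et al. (2026) prove practical stability of a multi-drone MPC for horizons in a bounded band, assuming feasibility at each step.

The closest work is that of Xiong et al. (2025), who combine varying horizons, learned costs and disturbances. Their Theorem 2 asserts ISS under four restrictions:

- The horizons never decrease.
- They stay in the intersection of two sets $\Gamma$ and $\Theta$ determined by the disturbance bound $\bar\delta$.
- The auxiliary cost of the economic optimizer is bounded by a $\mathcal K_\infty$-function $\alpha_2$ of the state (their Assumption 4).
- An outer bound $\mathbb X_1$ of a reachable set lies in the initial feasible set $\mathbb X_0$.

In their notation, the resulting estimate contains the offset

$$\gamma_0^{-1}\circ\alpha_2\circ(\mu\gamma_0)^{-1}(\xi\bar\delta),\qquad \xi\ge\lambda c_EL_f^{N-1}. \tag{1}$$

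Here $\xi$ grows exponentially with the horizon $N$ if the Lipschitz constant $L_f$ exceeds one, and the offset remains when the actual disturbance is zero. A follow-up (He et al., 2025) lets the horizon decrease to a computed lower bound for undisturbed systems. It leaves the disturbed case and a quantitative performance analysis to future work.

This paper addresses both questions with a modified contraction constraint. Proposition 1 shows that a modification is needed. The contributions have three parts.

1) Under Lipschitz dynamics, a local control Lyapunov function and one admissible length $M\in\Gamma$, the four restrictions are removed (Theorems 1 and 2). The horizons may be arbitrary and unbounded, and the invariant domain contains $\mathbb X_0$ for every initial horizon up to $M$. ISS holds with respect to the actual disturbance. Below an explicit threshold $\delta^*$, the gain involves neither the horizons nor $L_f$, and it is linear for quadratic designs.

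2) The gain is optimal in the following sense (Theorem 3). If some causal controller keeps the state under a scalar comparison system driven by the disturbance, then for small disturbances the scheme does the same with a suitable Lyapunov function. The threshold $\delta^*$ cannot in general be multiplied by a constant larger than one.

3) For a variant with additional constraints, an exponentially stabilizing local law and Lipschitz cost conditions, the transient cost is compared with the infinite-horizon optimum inside a decay envelope (Theorem 4). The bound holds for every horizon sequence, and its exponent in the disturbance is sharp.

Several ingredients are known. The implicit visit to a terminal set comes from Limón et al. (2006) and Xiong et al. (2025). Stored backup plans and stability by feasibility alone appear in Michalska and Mayne (1993), Scokaert et al. (1999) and Wabersich and Zeilinger (2021). Relaxed Lyapunov decrease constraints appear in Lazar (2009). The converse construction adapts the required supply of Willems (1972), in the spirit of gain-preserving Lyapunov functions (Grüne, 2002) and ISS synthesis by dynamic programming (Huang et al., 2005). Non-averaged performance for a fixed horizon under dissipativity was studied by Grüne and Panin (2015).

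Section 2 states the problem and Section 3 the algorithm. Section 4 contains the theorems, Section 5 gives examples, and Section 6 concludes. The Appendix proves Theorem 4.

**Notation:** $\|\cdot\|$ is the Euclidean norm and $B(r)$ the closed ball of radius $r$ about the origin. The symbols $\oplus$ and $\ominus$ denote the Minkowski sum and the Pontryagin difference. The classes $\mathcal K$, $\mathcal K_\infty$ and $\mathcal{KL}$ are the usual ones, $id$ is the identity, and $\psi^j$ is the $j$th iterate of a map $\psi$. Empty sums and maxima are zero.

## 2 PROBLEM DESCRIPTION AND PRELIMINARY

Consider the system

$$x_{k+1}=f(x_k,u_k)+\delta_k,\qquad \delta_k\in W=B(\bar\delta),\quad \bar\delta>0, \tag{2}$$

with $f(0,0)=0$, subject to

$$x_k\in X,\qquad u_k\in U. \tag{3}$$

The sets $X$ and $U$ are compact neighborhoods of the origin. The state is measured, so $\delta_k$ is known at time $k+1$. A trajectory is called *nominal* if it is computed with zero disturbance. The economic stage cost $L^e_k(x,u)$ is unknown and may vary with time.

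**Assumption 1.** There is $L_f>0$ such that $\|f(x,u)-f(x',u)\|\le L_f\|x-x'\|$ for all $x,x'\in X$ and $u\in U$.

Define $b_i=\bar\delta\sum_{j=0}^{i-1}L_f^j$ and the tightened sets $X_i=X\ominus B(b_i)$. Then $X_0=X$ and

$$X_{i+1}\oplus B(L_f^i\bar\delta)\subseteq X_i. \tag{4}$$

**Assumption 2.** There are a continuous function $E:X\to\mathbb R_{\ge0}$ with $E(0)=0$ and levels $0<a<a_p$, defining $X_T=\{x\in X:E(x)\le a\}$ and $X_p=\{x\in X:E(x)\le a_p\}$. There are also a law $\pi:X_p\to U$, a constant $c>0$ and functions $\alpha_1,\eta\in\mathcal K_\infty$, with $\phi=id-\eta$ non-decreasing, such that for all $x,x'\in X_p$

$$\alpha_1(\|x\|)\le E(x),\qquad |E(x)-E(x')|\le c\|x-x'\|, \tag{5a}$$

$$f(x,\pi(x))\in X_T,\qquad E(f(x,\pi(x)))\le\phi(E(x)). \tag{5b}$$

An auxiliary stage cost $L_a$ and a constant $d>0$ satisfy $L_a(x,u)>d$ on $(X\setminus X_T)\times U$.

**Assumption 3.** For an integer $M\ge1$ and $\Lambda=\max\{1,L_f^{M-1}\}$,

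$$X_T\oplus B(\Lambda\bar\delta)\subseteq X_p,\qquad X_T\subseteq X_M. \tag{6}$$

**Remark 1.** Xiong et al. (2025) assume $L_a(x,u)\ge\gamma_0(\|x\|)$ with $\gamma_0\in\mathcal K_\infty$. Their terminal penalty $E_a$ is $c_E$-Lipschitz on $X_p$ and decreases by $L_a$ under $\pi$, and $\pi$ steers $X_p$ into $X_T$ in one step. Their condition $M\in\Gamma$ reads $c_E\Lambda\bar\delta\le a_p-a$ and $X_p\subseteq X_{M-1}$.

These hypotheses imply Assumptions 2 and 3, provided that $E_a$ is continuous and $X_p\subset\operatorname{int}X$. The latter is automatic for $M\ge2$. Take $E=E_a$, $c=c_E$, $\alpha_1=\gamma_0$ and, for any $\mu\in(0,1]$,

$$\phi(s)=\max_{0\le t\le s}\{t-\mu\gamma_0(t/c_E)\}.$$

Then (5b) holds because $E_a(x)\le c_E\|x\|$ on $X_p$. The function $\eta$ is the infimal convolution of two $\mathcal K_\infty$-functions, so it is of class $\mathcal K_\infty$. A segment starting in $X_T$ can leave $X_p$ only through the level $a_p$, which gives the first inclusion in (6). The second follows from the first and $X_p\subseteq X_{M-1}$.

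**Remark 2.** Suppose in addition that $E_a(x)=x^\top Px$ and $L_a(x,u)\ge x^\top Qx$ with $P,Q\succ0$. One may then take $E=\sqrt{E_a}$ and the square roots of the levels, which leaves the sets unchanged. With $\sigma_{\min}$ and $\sigma_{\max}$ denoting extreme eigenvalues, this gives $c=\sigma_{\max}(P)^{1/2}$, $\alpha_1(s)=\sigma_{\min}(P)^{1/2}s$ and $\phi(s)=\rho s$. Any $\rho\in(0,1)$ with $\rho^2\ge1-\sigma_{\min}(Q)/\sigma_{\max}(P)$ is admissible.

**Definition 1.** The closed loop is ISS in a set $S$ if there are $\beta\in\mathcal{KL}$ and $\gamma\in\mathcal K$ such that, for all $x_0\in S$ and all disturbances in $W$, the state stays in $S$ and

$$\|x_k\|\le\beta(\|x_0\|,k)+\gamma\Big(\max_{0\le j<k}\|\delta_j\|\Big),\qquad k\ge0. \tag{7}$$

The schemes of Xiong et al. (2025) and He et al. (2025) minimize the economic cost over $N_k$ steps, subject to state and input constraints and to

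$$J_a(x_k,\mathbf u,N_k)=\sum_{i=0}^{N_k-1}L_a(x_{i|k},u_{i|k})+\lambda E_a(x_{N_k|k})\le\Pi_k, \tag{8}$$

where $\lambda\ge1$. No rule for $\Pi_k$ makes this design stable for all horizon sequences.

**Proposition 1.** There are a linear system with a known quadratic economic cost, quadratic $L_a$ and $E_a$ as in Remark 1 with $M=4$, and a neighborhood $\mathcal N$ of the origin with the following property. Let $\delta_k\equiv0$ and let the horizons be $4,1,4,1,\dots$. Then there are initial states arbitrarily close to the origin from which, whatever the numbers $\Pi_k$, the EMPC with (8) becomes infeasible or leaves $\mathcal N$.

The proof is given in Section 5.1.

## 3 LEARNING-BASED ROBUST EMPC WITH A PREFIX CONTRACTION CONSTRAINT

### 3.1 Learned Cost and Backup Sequences

At time $k$, a regressor supplies a real function $\hat L_k(x,u)$ and the user supplies a horizon $N_k\ge1$. Both may depend on the past in any way. The accuracy of the regressor matters only in Section 4.3.

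**Definition 2.** Let $1\le\tau\le M$ and $0\le e\le a$. A sequence $(v_0,\dots,v_{\tau-1})\in U^\tau$ is a *$(\tau,e)$-backup* for $x\in X$ if its nominal states $y_i$, with $y_0=x$, satisfy $y_i\in X_i$ for $1\le i\le\tau$ and $E(y_\tau)\le e$. The set of states having an $(M,a)$-backup is denoted by $\mathbb D$.

By (5b) and (6), a backup continued by $\pi$ stays in $X_T\subseteq X_M$. Hence every state with some backup lies in $\mathbb D$, and $X_p\subseteq\mathbb D$.

The set $\mathbb D$ also contains the set $\mathbb X_0$ of Xiong et al. (2025) for every initial horizon $N_0\le M$. Their initial constraint is $J_a\le N_0d+\lambda a$, which forces some predicted state into $X_T$, and the plan can be continued by $\pi$ from there. Here their tightened constraints are read as $x_{i|k}\in X_i$, the indexing used in their proofs.

### 3.2 Varying Horizon EMPC Algorithm

The controller stores a pair $(\tau_k,e_k)$ and a $(\tau_k,e_k)$-backup for $x_k$. This backup, continued by $\pi$ up to the length $H_k=\max\{N_k,\tau_k\}$, is the *candidate* $\bar{\mathbf u}_k$. The optimization problem at time $k$ is

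$$\min_{\mathbf u\in U^{H_k}}\ \sum_{i=0}^{N_k-1}\hat L_k(x_{i|k},u_{i|k}) \tag{9a}$$

$$\text{s.t.}\quad x_{i+1|k}=f(x_{i|k},u_{i|k}),\qquad x_{0|k}=x_k, \tag{9b}$$

$$x_{i|k}\in X_i\ \ (1\le i\le\tau_k),\qquad x_{i|k}\in X\ \ (\tau_k<i\le H_k), \tag{9c}$$

$$u_{i|k}=\bar u_{i|k}\ \ (N_k\le i<\tau_k), \tag{9d}$$

$$\omega_k\sum_{i=1}^{\tau_k-1}\big(L_a(x_{i|k},u_{i|k})-d\big)+E(x_{\tau_k|k})\le e_k. \tag{9e}$$

The weight $\omega_k\ge0$ is any number for which the candidate satisfies (9e). Zero always qualifies, and the natural choice is the largest such number in $[0,1/\lambda]$.

Exactly $N_k$ inputs are optimized. If $N_k<\tau_k$, the prediction is completed by stored inputs through (9d). The tightening stops at $\tau_k\le M$, however long the horizon is.

After $x_{k+1}$ is measured, the pair is updated by

$$z_{k+1}=e_k+cL_f^{\tau_k-1}\|\delta_k\|, \tag{10a}$$

$$(\tau_{k+1},e_{k+1})=\begin{cases}(\tau_k-1,\ z_{k+1})&\text{if }\tau_k>1\text{ and }z_{k+1}\le a,\\ (\tau_k,\ \min\{a,\phi(z_{k+1})\})&\text{otherwise.}\end{cases} \tag{10b}$$

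The prefix is thus shortened whenever the accumulated disturbance allows it. Otherwise the local law is used to lower the level.

> **Algorithm 1: EMPC with an arbitrary horizon sequence**
>
> **OFFLINE OPERATION**
>
> **Step 1.** Choose $\kappa\ge1$ and let $x_0\in\mathbb D$. If $x_0\in X_T$, set $z_0=\kappa E(x_0)$ and $(\tau_0,e_0)=(1,\min\{a,\phi(z_0)\})$, and store the backup $\pi(x_0)$. Otherwise set $(\tau_0,e_0)=(M,a)$ and store any $(M,a)$-backup.
>
> **ONLINE OPERATION**
>
> **Step 2.** Receive $N_k$ and $\hat L_k$. Solve (9), possibly suboptimally, and apply the first input of the feasible point obtained.
>
> **Step 3.** Measure $x_{k+1}$, compute $\delta_k=x_{k+1}-f(x_k,u_k)$ and evaluate (10).
>
> **Step 4.** Store the backup constructed in Lemmas 1 and 2. Increase $k$ and return to Step 2.

Let $k^*$ be the first time with $\tau_k=1$, and $k^*=\infty$ if there is none. Since $\phi$ is non-decreasing, induction in (10) gives

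$$0\le e_k\le a\ \text{ for all }k,\qquad e_k\ge\phi(a)\ \text{ if }x_0\notin X_T\text{ and }k\le k^*. \tag{11}$$

**Lemma 1.** Under Assumptions 2 and 3, every feasible point of (9) yields a $(\tau_k,e_k)$-backup for $x_k$ with the same first input.

**Proof.** *Case 1).* If $E(x_{\tau_k|k})\le e_k$, the first $\tau_k$ inputs form a backup.

*Case 2).* Otherwise the sum in (9e) is negative. Hence $\tau_k>1$, and $x_{t|k}\in X_T$ for some $1\le t<\tau_k$. Keep the first $t$ inputs and then use $\pi$. The later states lie in $X_T\subseteq X_M$, and the value of $E$ at step $\tau_k$ is at most $\phi(a)\le e_k$ by (11). $\square$

**Remark 3.** For $E=E_a$, $\tau_k=N_k$, $e_k=a$, $\omega_k=1/\lambda$ and $x_k\notin X_T$, constraint (9e) is implied by the constraint $J_a\le N_kd+\lambda a$ of Xiong et al. (2025). If $N_k>\tau_k$, the last predicted state is only required to lie in $X$.

If $\tau_k=1$ or $\omega_k=0$, then (9e) is a level constraint on $x_{\tau_k|k}$, and it acts as a terminal constraint when also $N_k\le\tau_k$. A zero weight is forced only if the candidate lies exactly on the level $e_k$ at step $\tau_k$. To keep the weight $1/\lambda$ throughout, one may instead raise the right-hand side to the candidate's value when necessary, and use the candidate whenever the solution yields no backup. The feasibility and stability proofs need only that $u_k$ begins a $(\tau_k,e_k)$-backup.

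## 4 FEASIBILITY AND ROBUST STABILITY

### 4.1 Arbitrary Horizon Sequences

**Lemma 2.** Let Assumptions 1–3 hold, and let $\mathbf v$ be a $(\tau_k,e_k)$-backup for $x_k$ with $v_0=u_k$. From $x_{k+1}$, apply $v_1,\dots,v_{\tau_k-1}$ and then $\pi$. The resulting nominal states $\bar y_i$ satisfy

$$\bar y_{\tau_k-1}\in X_p,\qquad E(\bar y_{\tau_k-1})\le z_{k+1},$$

and the first $\tau_{k+1}$ inputs form a $(\tau_{k+1},e_{k+1})$-backup for $x_{k+1}\in X$.

**Proof.** Write $\tau=\tau_k$, and let $y_i$ be the states of $\mathbf v$. We have $\bar y_0=y_1+\delta_k$. Induction with Assumption 1 and (4) gives

$$\|\bar y_i-y_{i+1}\|\le L_f^i\|\delta_k\|,\qquad \bar y_i\in X_i,\qquad 0\le i\le\tau-1.$$

Since $y_\tau\in X_T$, (6) gives $\bar y_{\tau-1}\in X_p$, and (5a) gives $E(\bar y_{\tau-1})\le z_{k+1}$. This proves the claim in the first branch of (10b). In the second branch, (5b) gives $\bar y_\tau\in X_T\subseteq X_\tau$ and $E(\bar y_\tau)\le\min\{a,\phi(z_{k+1})\}$. $\square$

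**Theorem 1.** Let Assumptions 1–3 hold and $x_0\in\mathbb D$. For all horizons, learned costs, feasible solver outputs and disturbances in $W$, problem (9) is feasible at every time, $x_k\in\mathbb D$, and (3) holds.

**Proof.** Step 1 provides a backup at time zero. If a $(\tau_k,e_k)$-backup is stored, then $x_k\in\mathbb D$. The candidate stays in $X_T$ from step $\tau_k$ on, so it satisfies (9b)–(9d) for every $N_k$. It satisfies (9e) by the choice of $\omega_k$. Whichever feasible point is applied, Lemmas 1 and 2 provide the next backup. $\square$

Define

$$\delta^*=\frac{\eta(a)}{c\Lambda},\qquad \gamma_\pi(s)=\alpha_1^{-1}\big(\eta^{-1}(cs)\big). \tag{12}$$

The function $\gamma_\pi$ is the asymptotic gain that (5) certifies for the local law $\pi$ alone.

**Theorem 2.** Let Assumptions 1–3 hold. The following statements hold for Algorithm 1 with $x_0\in\mathbb D$, for all horizons, learned costs, feasible solver outputs and disturbances in $W$.

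(i) Every integer $0\le k\le k^*$ satisfies

$$k\le M+\frac1{\delta^*}\sum_{j=0}^{k-1}\|\delta_j\|. \tag{13}$$

(ii) For all $k>k^*$, and for all $k\ge0$ if $x_0\in X_T$, we have $x_k\in X_p$ and

$$E(x_k)\le z_k,\qquad z_{k+1}=\min\{a,\phi(z_k)\}+c\|\delta_k\|. \tag{14}$$

(iii) The closed loop is ISS in $\mathbb D$. For every $\delta^\circ\in(0,\delta^*)$, the functions $\beta$ and $\gamma$ in (7) can be chosen independently of the horizons, the learned costs and the solver outputs, and such that $\gamma=\gamma_\pi$ on $[0,\delta^\circ]$. For $x_0\in X_T$, (7) holds with $\gamma=\gamma_\pi$ on all of $[0,\bar\delta]$.

**Proof.** *Part 1: the prefix length.* If $k^*=0$, (i) is trivial. Otherwise define

$$\Psi_k=(\tau_k-1)\eta(a)+e_k .$$

Let $k<k^*$. In the first branch of (10b), $\tau_k$ drops by one and $e_{k+1}=z_{k+1}$. In the second branch $z_{k+1}>a$, so $e_{k+1}\le z_{k+1}-\eta(a)$. In both cases

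$$\Psi_{k+1}\le\Psi_k-\eta(a)+c\Lambda\|\delta_k\|. \tag{15}$$

Now $\Psi_0=(M-1)\eta(a)+a$, and (11) gives $\Psi_k\ge a-\eta(a)$ for $k\le k^*$. Summing (15) proves (i).

*Part 2: the envelope.* For $k\ge k^*$ we have $\tau_k=1$. Lemma 2 then gives $x_{k+1}\in X_p$ and $E(x_{k+1})\le z_{k+1}$. Together with (10) and Step 1, this proves (ii).

*Part 3: the ISS estimate.* Let $\bar g=\eta^{-1}(c\bar\delta)$ and define

$$\psi(w)=\max_{0\le g\le\bar g}\big[\phi(g+w)-\phi(g)\big],\qquad \chi(w)=\max_{0\le g\le\bar g}\big[\alpha_1^{-1}(g+w)-\alpha_1^{-1}(g)\big].$$

Both functions are continuous, non-decreasing and zero at zero. Since $\eta$ is strictly increasing and the maximum is attained, $\psi(w)<w$ for $w>0$. Hence $\psi^j(w)$ decreases to zero.

Fix $k$, and put $s=\max_{j<k}\|\delta_j\|$ and $g=\eta^{-1}(cs)$. If (14) holds at a time $j<k$ and $z_j\le w+g$ with $w\ge0$, then

$$z_{j+1}\le\phi(w+g)+\eta(g)=\phi(w+g)-\phi(g)+g\le\psi(w)+g.$$

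Moreover, $x\in X_p$ and $E(x)\le w+g$ imply $\|x\|\le\chi(w)+\gamma_\pi(s)$.

If $x_0\in X_T$, then $z_0\le\kappa c\|x_0\|$, and therefore

$$\|x_k\|\le\chi\big(\psi^k(\kappa c\|x_0\|)\big)+\gamma_\pi(s).$$

Now let $x_0\notin X_T$. Then $\|x_0\|\ge r_0$, where $r_0>0$ is chosen with $B(r_0)\subseteq X_T$. Fix $\delta'\in(\delta^\circ,\delta^*)$, an integer $K>M/(1-\delta'/\delta^*)$, and $R\ge\max\{\chi(a),\max_{x\in X}\|x\|\}$.

Suppose that $s\le\delta'$ and $k\ge K$. Then (13) fails at time $K$, so $k^*<K$. Also $z_{k^*+1}\le a+cs\le a+g$, because $\eta\le id$. It follows that $z_k\le\psi^{k-K}(a)+g$.

Put $R_k=R$ for $k<K$ and $R_k=\chi(\psi^{k-K}(a))$ for $k\ge K$. We have shown that $\|x_k\|\le R_k+\gamma_\pi(s)$ whenever $s\le\delta'$. For $s>\delta'$, Theorem 1 gives $\|x_k\|\le R$. Thus (7) holds in all cases with

$$\beta(t,k)=\chi\big(\psi^k(\kappa ct)\big)+\Big(\frac{R_k}{r_0}+2^{-k}\Big)t,\qquad \gamma(s)=\gamma_\pi(s)+R\,\frac{\max\{0,s-\delta^\circ\}}{\delta'-\delta^\circ}.\qquad\square$$

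**Remark 4.** Suppose that $E_a\le\alpha_2(\|\cdot\|)$ on $X_p$ and that $id-\mu\gamma_0\circ\alpha_2^{-1}$ is non-decreasing. Then $\eta=\mu\gamma_0\circ\alpha_2^{-1}$ is admissible, and $\gamma_\pi(s)$ is the expression (1) with $\xi\bar\delta$ replaced by $c_Es$. For the quadratic design of Remark 2, (1) is at least of order $\sqrt{L_f^{N-1}\bar\delta}$, whereas

$$\gamma_\pi(s)=\sqrt{\frac{\sigma_{\max}(P)}{\sigma_{\min}(P)}}\ \frac{s}{1-\rho}.$$

By (13) and (14), vanishing disturbances give $x_k\to0$. For initial states outside $X_T$ and persistent disturbances above $\delta^*$, the estimate is only qualitative. Section 5.2 shows that a threshold of this size is unavoidable.

**Remark 5.** Removing Assumption 4 of Xiong et al. (2025) matters for learned costs. At $x_0=0$, that assumption forces the economic optimizer to have zero auxiliary cost. For continuous data, all small input sequences are feasible there. The zero sequence must therefore be a local minimizer of the learned cost, which fails whenever its gradient at zero is nonzero.

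### 4.2 Optimality of the Gain

Theorem 2 would also hold for a controller that ignores the economic cost. The next theorem shows that, starting in $X_T$, the constraint excludes only what the estimate itself excludes. It also shows that the estimate can match that of any competing controller. A *causal controller* is any rule that selects $u_k\in U$ from $x_0,\dots,x_k$.

**Theorem 3.** (i) Let Assumptions 1–3 hold and $x_0\in X_T$. A causal controller guarantees (3) and (14) for all disturbances in $W$ if and only if each of its inputs begins a feasible point of (9). This holds for every horizon sequence.

(ii) Let Assumption 1 hold and let $f$ be continuous. Let $c,\Delta>0$ and $\eta\in\mathcal K_\infty$, with $\phi=id-\eta$ non-decreasing. Suppose that some causal controller, started at $x_0=0$, guarantees (3) and

$$\|x_k\|\le s_k,\qquad s_0=0,\quad s_{k+1}=\phi(s_k)+c\|\delta_k\|, \tag{16}$$

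for all disturbances in $B(\Delta)$. Let $D\subseteq X$ be compact, and suppose that from each point of $D$ some nominal trajectory with inputs in $U$ converges to the origin through $\operatorname{int}X$.

Then there are $E,\pi,a,a_p,L_a,d,M$ and $\bar\delta_0>0$ such that, for every $\bar\delta\le\bar\delta_0$, Assumptions 2 and 3 hold with the same $\eta$ and $c$ and with $\alpha_1=id$. Moreover, $D\subseteq\mathbb D$ and $\bar\delta<\delta^*$. Consequently, for all horizons and learned costs, Algorithm 1 satisfies (16) from $x_0=0$ and is ISS in $\mathbb D$ with the gain $\eta^{-1}(cs)$.

**Proof.** (i) Sufficiency follows from Theorems 1 and 2. For necessity, continue any history by $\delta_k=0$. Then (14) gives $E(f(x_k,u_k))\le e_k\le a$, so $f(x_k,u_k)\in X_T\subseteq X_1$. Since $\tau_k=1$, the input $u_k$ followed by $\pi$ is feasible for (9).

(ii) Let $\mathcal R$ be the set of all pairs $(f(x_k,u_k),\phi(s_k))$ produced by the given controller, over all times and all disturbance histories in $B(\Delta)$. Continuing a history by $\delta_k=0$ shows that $\|y\|\le e$ for every $(y,e)\in\mathcal R$. At $k=0$ this gives $(0,0)\in\mathcal R$. Hence $x_1=\delta_0$, and (16) forces $c\ge1$. Define

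$$E(x)=\inf_{(y,e)\in\mathcal R}\{e+c\|x-y\|\}.$$

This function is $c$-Lipschitz on the whole state space and satisfies $\|x\|\le E(x)\le c\|x\|$.

Choose $0<a_p<c\Delta$ with $B(a_p)\subseteq X$, and let $E(x)\le a_p$. For small $\epsilon>0$, there is $(y,e)\in\mathcal R$ with

$$e+c\|x-y\|\le E(x)+\epsilon<c\Delta.$$

The disturbance $x-y$ is therefore admissible. It continues the corresponding history to the state $x$, with comparison value $s\le E(x)+\epsilon$. The controller's next input $u$ satisfies $(f(x,u),\phi(s))\in\mathcal R$, so $E(f(x,u))\le\phi(E(x)+\epsilon)$.

Let $\epsilon\to0$. Compactness of $U$ and continuity yield $\pi(x)\in U$ with $E(f(x,\pi(x)))\le\phi(E(x))$. Assumption 2 now holds with any $a\in(\phi(a_p),a_p)$, $L_a=\|x\|+\|u\|$ and $d=a/c$.

Each point of $D$ is steered into $\{E<a\}$ by a finite input sequence whose states lie in $\operatorname{int}X$. By Assumption 1, the same sequence works on a relative neighborhood of that point, with a positive distance from the boundary of $X$. A finite subcover gives a maximal length $M$ and a common distance $b>0$. Choose $\bar\delta_0$ so that, for all $\bar\delta\le\bar\delta_0$,

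$$b_M\le b,\qquad cb_M\le a_p-a,\qquad c\Lambda\bar\delta<\eta(a).$$

Then $X_T\oplus B(b_M)\subseteq X_p\subseteq X$, which gives (6) because $\Lambda\bar\delta\le b_M$. The finitely many sequences are backups, so $D\subseteq\mathbb D$. The last assertion follows from Theorem 2 with $\delta^\circ=\bar\delta$, since $z_k\le s_k$ when $x_0=0$. $\square$

In particular, part (ii) preserves both constants in any achievable estimate $\|x_k\|\le c\sum_{j<k}\rho^{k-1-j}\|\delta_j\|$ with $0<\rho<1$. It is an existence result, and the function $E$ may be hard to compute.

### 4.3 Transient Economic Performance

Let $\ell_k(x,u)=L^e_k(x,u)-L^e_k(0,0)$ be the true cost in excess of the steady-state cost.

**Assumption 4.** We have $\phi(s)=\rho s$ with $0<\rho<1$, and there is $\nu\in(0,1]$ such that $E(f(x,\pi(x)))\le\nu^M\rho E(x)$ on $X_p$. Each $\ell_k$ is $c_\ell$-Lipschitz in $x$ on $X\times U$, and

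$$|\ell_k(x,u)|\le c_\ell\big(E(x)+E(f(x,u))\big)\qquad\text{whenever }f(x,u)\in X. \tag{17}$$

Condition (17) holds, for example, if the costs are uniformly Lipschitz in $(x,u)$, $E$ dominates a multiple of $\|x\|$, and $\|f(0,u)\|$ dominates a multiple of $\|u\|$. The learning error, including drift of the cost, is any number $\varepsilon_k$ such that, on the same set and for $0\le i<N_k$,

$$|\hat L_k(x,u)-\hat L_k(0,0)-\ell_{k+i}(x,u)|\le\varepsilon_k\big(E(x)+E(f(x,u))\big).$$

Consider the variant of (9) with $\omega_k=0$ and the additional constraints

$$E(x_{i|k})\le h_{i|k}:=\nu^{i-1}\rho^{i-\tau_k}e_k,\qquad \tau_k<i\le N_k. \tag{18}$$

The candidate satisfies (18), because $M(i-\tau_k)\ge i-1$ for $i>\tau_k$. Theorems 1 and 2 therefore remain valid.

Let $\mathcal F_k$ be the set of infinite input sequences in $U$ that begin with a $(\tau_k,e_k)$-backup for $x_k$ and whose nominal states satisfy $y_i\in X$ and $E(y_i)\le h_{i|k}$ for all $i>\tau_k$. Put

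$$G_k(\mathbf v)=\sum_{i=0}^\infty\ell_{k+i}(y_i,v_i),\qquad V_k=\inf_{\mathbf v\in\mathcal F_k}G_k(\mathbf v).$$

Thus $V_0$ is the best nominal cost inside the tightened constraints and the decay envelope, for a planner who knows all future costs.

**Theorem 4.** Let Assumptions 1–4 hold and $x_0\in\mathbb D$, and let the variant (9), (18) be solved to global optimality at each time. Fix $\bar L>1$ with $\bar L\ge L_f$, and put

$$r=\nu\rho,\qquad \theta=\frac{\ln(1/r)}{\ln(\bar L/r)}.$$

If $\nu<1$, there is a constant $C$, independent of the horizons, learned costs and disturbances, such that for all $K\ge1$

$$\sum_{k=0}^{K-1}\ell_k(x_k,u_k)\le V_0+Ce_K+C\sum_{k=0}^{K-1}\Big[e_k\big(r^{N_k}+\varepsilon_k\big)+e_k^{1-\theta}\|\delta_k\|^\theta+\|\delta_k\|\Big]. \tag{19}$$

If $\delta_k\equiv0$, then $\nu=1$ is also allowed, and

$$\sum_{k=0}^{\infty}\ell_k(x_k,u_k)\le V_0+C\sum_{k=0}^\infty\rho^k\big(r^{N_k}+\varepsilon_k\big). \tag{20}$$

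**Proof.** See the Appendix. $\square$

For $\nu=1$, the envelope defining $V_0$ is exactly the one guaranteed for the undisturbed closed loop. The factor $\rho^k$ in (20) shows that short horizons and poor models cost little late in the transient.

## 5 EXAMPLES

The examples are analytical. They prove Proposition 1, establish two sharpness claims, and evaluate the gain on a published design.

### 5.1 A Double Integrator

Let $x=(p_0,p_1)$, $f(x,u)=(p_1,\ 2p_1-p_0+u)$ and $\lambda=1$, and choose

$$E_a(x)=p_0^2+5(p_1+0.8p_0)^2,\qquad L_a(x,u)=\epsilon u^2+\epsilon^2\|x\|^2,\qquad \pi(x)=p_0-2.8p_1 .$$

The Cauchy–Schwarz inequality gives $E_a(f(x,\pi(x)))=p_1^2\le0.84E_a(x)$. The hypotheses of Remark 1 therefore hold with $M=4$ and $a=0.84a_p$ when $\epsilon$, $a_p$ and $\bar\delta$ are small.

Take the economic cost $L^e=L_a+E_a\circ f-E_a$. For every horizon, its sum equals $J_a-E_a(x_k)$. In a neighborhood $\mathcal N$ of the origin, the unconstrained minimizer of $J_a$ satisfies the state and input constraints, and all its states lie in $X_T$. Whenever (8) is feasible, this minimizer is therefore the solution and its first input is applied, whatever $\Pi_k$ is. The resulting feedback is linear.

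As $\epsilon\to0$, the feedback for $N=1$ tends to $\pi$, with closed-loop map

$$A_1:(p_0,p_1)\mapsto(p_1,\,-0.8p_1).$$

For $N=4$, the controller minimizes $\sum u_i^2+\epsilon\sum\|x_i\|^2+E_a(x_4)/\epsilon$. Compare this with the unique input of least energy that achieves $x_4=0$. The comparison shows that the minimizers are bounded and that every limit point achieves $x_4=0$ with no more energy. Hence they converge to that input.

Write $x_i=(p_i,p_{i+1})$ with $p_4=p_5=0$. The optimality conditions for the energy are

$$6p_2-4p_3=4p_1-p_0,\qquad 6p_3-4p_2=-p_1 .$$

They give the limiting closed-loop map

$$A_4:(p_0,p_1)\mapsto(p_1,\ p_1-0.3p_0).$$

Now $A_1A_4(1,-0.8)=-1.1\,(1,-0.8)$, and the other eigenvalue of $A_1A_4$ is zero. For small $\epsilon$, the two-step map therefore has a real eigenvalue below $-1$. A feasible trajectory starting at any small eigenvector leaves $\mathcal N$. This proves Proposition 1. $\square$

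Algorithm 1 is ISS for the same system, cost and horizons, by Theorem 2.

### 5.2 Sharpness of the Threshold and the Exponent

*The threshold.* Let $f(x,u)=L_fx+u$ with $L_f>1$ and $U=[-1,1]$, and let $X$ be a sufficiently large interval. For $0<\rho<1$ and $M\ge2$, take

$$E=|x|,\quad \phi(s)=\rho s,\quad \pi(x)=-(L_f-\rho)x,\quad a_p=\frac1{L_f-\rho},\quad a=\rho a_p,\quad \bar\delta=(a_p-a)L_f^{1-M}.$$

Assumptions 1–3 hold with $c=1$, $\alpha_1=id$, $L_a=|x|+|u|$ and $d=a$, and $\delta^*=\rho\bar\delta$. The input $u\equiv-1$ steers

$$x^\circ=\frac1{L_f-1}-L_f^{-M}\Big(\frac1{L_f-1}-a\Big)$$

to $a$ in $M$ steps, so $x^\circ\in\mathbb D$. A direct calculation gives $L_fx^\circ-1+\bar\delta=x^\circ$. Under $\delta_k\equiv\bar\delta=\delta^*/\rho$, every controller started at $x^\circ$ therefore has

$$x_k\ge x^\circ>a_p>\gamma_\pi(\bar\delta)\qquad\text{for all }k.$$

Since $\rho$ may be close to one, $\delta^*$ in Theorem 2(iii) cannot be multiplied by any universal constant larger than one, for any controller.

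*The exponent.* Let $X$ be the closed unit disc in $\mathbb C$, $0<r<1$, and let $q>1/r$ be an integer. Take $f(x,u)=rx^q/|x|^{q-1}$ with $f(0,u)=0$, so that $L_f=rq$. Choose $E=|x|$, $\ell_k=-\operatorname{Re}x$, $M=1$, $a=r$, $a_p=1$, $\bar\delta=1-r$, $\rho\in(r,1)$, $\nu=r/\rho$ and $\bar L=L_f$. Then $\theta=\ln(1/r)/\ln q$.

From $x_0=r$, the nominal trajectory is real and positive, and its cost is $V_0$. Let $w$ be the principal $q^T$th root of $-1$ for a large integer $T$. Apply the single disturbance $\delta_0=r^2(w-1)$, which satisfies $|\delta_0|\le4q^{-T}$. All moduli are unchanged, but $x_{T+1}=-r^{T+2}$. The total cost therefore exceeds $V_0$ by at least

$$2r^{T+2}\ge2r^2(|\delta_0|/4)^\theta .$$

The input has no effect in this example. Taking exact costs and letting the horizons and $K$ tend to infinity shows that the exponent $\theta$ in (19) cannot be increased, for any controller.

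### 5.3 A Bilinear CSTR

For their reactor example, Xiong et al. (2025) report $N_0=7$, $L_f=1.1854$, $a=0.0705$, $c_E=0.8612$, an auxiliary stage-cost Lipschitz constant $2.1184$, $\mu=0.95$ and $Q=I$. Their matrix $P$ has eigenvalues $1.034$ and $4.166$. We take these data as given, with $M=7$ and $\bar\delta=\sqrt2\times10^{-4}$.

Remark 2 gives $\rho\approx0.872$ and $\delta^*\approx6.0\times10^{-3}$, which is far above $\bar\delta$. By Theorem 2, $k^*\le7$ and the ultimate bound is $\gamma_\pi(\bar\delta)\approx2.2\times10^{-3}$ for every horizon sequence.

Their formula for $\xi$ gives about $22.7$ at the horizon $7$. Since $\alpha_2\ge\gamma_0$, the offset (1) is at least $\sqrt{\xi\bar\delta/\mu}\approx5.8\times10^{-2}$. The certified bound is thus about 26 times smaller. This compares guarantees and is not a simulation result.

## 6 CONCLUSION

A contraction constraint over the full horizon can destabilize EMPC when the horizon changes freely, whatever its right-hand side. A constraint on a prefix, updated from the measured disturbance, avoids this. Under Assumptions 1–3 it gives recursive feasibility and ISS for all horizon sequences and learned costs, with the gain of the local law below an explicit threshold. For small disturbances, a suitable Lyapunov function recovers every achievable estimate of the form (16). Under Assumption 4, a variant also has a sharp transient performance bound.

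It remains open to find informative gains above the threshold, and to obtain the performance bound without the additional constraints (18).

## APPENDIX

**Proof of Theorem 4.** The letter $C$ denotes constants that depend only on the data in Assumptions 1–4 and on $\bar L$.

**Part 1: preliminary facts.**

(a) A sequence of length $t\ge\tau_k$ that meets the constraints of $\mathcal F_k$ up to step $t$ belongs to $\mathcal F_k$ once it is continued by $\pi$. For $t=\tau_k$ this was checked after (18). For $t>\tau_k$ it follows from $\nu^M\rho\le\nu\rho$.

(b) Every $\mathbf v\in\mathcal F_k$ satisfies $E(y_i)\le Ce_kr^i$ for all $i\ge0$. For $i\ge\tau_k$, we have $E(y_i)\le r^{i-\tau_k}e_k$. For $i<\tau_k$ and $e_k\ge\rho a$, the claim follows because $E$ is bounded on $X$. If $e_k<\rho a$, then (11) and (14) give $\tau_k=1$ and $E(x_k)\le z_k=e_k/\rho$. Consequently, by (17),

$$\sum_{i\ge t}|\ell_{k+i}(y_i,v_i)|\le Ce_kr^t,\qquad |V_k|\le Ce_k. \tag{21}$$

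(c) If $y\in X_T$ and $E(y)+c\|w\|\le a$, then $y+w\in X_T$ and $E(y+w)\le E(y)+c\|w\|$. To see this, traverse the segment in steps of length at most $\bar\delta$. Each step ends in $X_p$ by (6), and hence in $X_T$ by (5a).

**Part 2: the optimizer is nearly optimal in $\mathcal F_k$.** Let $\mathbf v^*\in\mathcal F_k$ be the optimal solution continued by $\pi$. We claim that

$$G_k(\mathbf v^*)\le V_k+Ce_k(r^{N_k}+\varepsilon_k). \tag{22}$$

If $N_k<\tau_k$, this follows from (21) and $r^{N_k}\ge r^M$. If $N_k\ge\tau_k$, then by (a) the feasible points are exactly the truncations of the elements of $\mathcal F_k$. By (b) and (21), the objective minus $N_k\hat L_k(0,0)$ differs from $G_k$ by at most $Ce_k(r^{N_k}+\varepsilon_k)$, uniformly on $\mathcal F_k$. Optimality gives (22).

**Part 3: the effect of one disturbance.** Write $\tau=\tau_k$, $e=e_k$ and $\delta=\delta_k$, and let $y_i$ be the states of $\mathbf v^*$. We show that

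$$V_{k+1}\le G_k(\mathbf v^*)-\ell_k(x_k,u_k)+C\big(\|\delta\|+e^{1-\theta}\|\delta\|^\theta\big). \tag{23}$$

For $i\ge\tau$, let $h_i^+\le a$ be the bound that $\mathcal F_{k+1}$ imposes on $E$ at step $i$. In the first branch of (10b), $\tau_{k+1}=\tau-1$ and $e_{k+1}\ge e$. In the second, $\tau_{k+1}=\tau$ and $e_{k+1}\ge\rho e$. In both cases $h_i^+\ge\nu^{i-1}\rho^{i+1-\tau}e$, so

$$h_i^+-h_{i+1|k}\ge(1-\nu)r^ie,\qquad i\ge\tau. \tag{24}$$

If $\delta=0$, the shifted sequence $(v_1^*,v_2^*,\dots)$ therefore lies in $\mathcal F_{k+1}$. This proves (23) in that case, also for $\nu=1$.

Now let $\delta\ne0$ and $\nu<1$, and put $\zeta=(1-\nu)e/(c\|\delta\|)$. Let $T\ge\tau-1$ be the largest integer such that $(\bar L/r)^i\le\zeta$ for all $\tau\le i\le T$. From $x_{k+1}$, apply $v_1^*,\dots,v_T^*$ and then $\pi$, and call the states $\bar y_i$.

Lemma 2 and its proof cover the steps $i\le\tau-1$. For $\tau\le i\le T$, induction with (24) and (c) gives

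$$\|\bar y_i-y_{i+1}\|\le\bar L^i\|\delta\|,\qquad \bar y_i\in X_T,\qquad E(\bar y_i)\le h_{i+1|k}+c\bar L^i\|\delta\|\le h_i^+ .$$

The new sequence thus lies in $\mathcal F_{k+1}$, by (a) and, if $T=\tau-1$, by Lemma 2.

Its first $T$ stage costs differ from those of the shifted sequence by at most $C\bar L^T\|\delta\|$ in total. By (21) and $e_{k+1}\le e+c\Lambda\|\delta\|$, the two remaining tails contribute at most $C(er^T+\|\delta\|)$.

Maximality of $T$ gives $(\bar L/r)^{T+1}>\zeta$. Since $r=(\bar L/r)^{-\theta}$, this yields $er^T\le Ce^{1-\theta}\|\delta\|^\theta$, which is trivial when $e=0$. If $T\ge\tau$, then $\bar L^T=(\bar L/r)^{(1-\theta)T}\le\zeta^{1-\theta}$. Otherwise $\bar L^T\le\bar L^M$. In both cases

$$\bar L^T\|\delta\|\le C\big(\|\delta\|+e^{1-\theta}\|\delta\|^\theta\big),$$

and (23) follows.

**Part 4: summation.** Combine (22) and (23), sum over $k<K$, and use $-V_K\le Ce_K$. This gives (19). If $\delta_k\equiv0$, then (10) gives $e_k\le a\rho^{k-M+1}$, and the closed-loop cost series converges absolutely by (21). Letting $K\to\infty$ gives (20). $\square$
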